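\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
An eigenvector proof of the stability test for the reduced-order Smith predictor
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This article concerns linear plants with a single input subject to a known constant delay. Toledo-Zucco, Gouaisbaut and Chapput implemented the Smith predictor for such plants by a finite-dimensional controller, and gave a linear matrix inequality (LMI) whose feasibility implies asymptotic stability of the closed loop. We give a short proof of their theorem without a Lyapunov functional: a characteristic root in the closed right half-plane yields one explicit vector on which the LMI fails. The proof gives exponential stability for all square-integrable initial data. Beyond linear algebra and calculus, it uses only the spectral radius formula and the orthogonality relations and end values of the Legendre polynomials.
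\end{abstract}

\section{INTRODUCTION}

Prediction is the classical remedy for an input delay. It goes back to the Smith predictor \cite{Smith}, and has state space versions based on finite spectrum assignment \cite{Manitius} and on backstepping \cite{Krstic}. These control laws contain an integral of past inputs, and replacing it by a quadrature rule may destroy stability \cite{VanAssche}. Safe implementations were given in \cite{Mondie}, \cite{Mirkin}. More recently, Toledo-Zucco, Gouaisbaut and Chapput \cite{TGC} computed the integral from a finite element model of the delay. Their main result, \cite[Theorem~1]{TGC}, states that the resulting loop is asymptotically stable whenever a certain Linear Matrix Inequality (LMI) is feasible.

Two methods are commonly used to prove statements of this kind. The first, followed in \cite{TGC}, is that of Seuret and Gouaisbaut \cite{Seuret}; see also \cite{Safi}. A Lyapunov functional is built from Legendre projections and a weighted energy of the delayed signal. It is bounded from above and below and differentiated along trajectories, and a Lyapunov--Krasovskii theorem is applied. The shortest complete version we know is the proof of \cite[Theorem~2]{Bajodek}, whose LMI contains that of \cite{TGC} as a special case.

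The second method is quadratic separation, used for related LMIs in \cite{Ariba}, \cite{Barreau}. The system is rewritten as an implicit linear map in feedback with an uncertainty made of integrators and delay-dependent transfer functions. A separator is constructed for this uncertainty, and a well-posedness theorem is applied. Frequency-domain readings of Lyapunov conditions for delay systems appear already in \cite{Zhang}.

In this article, we show that neither construction is needed: it is enough to evaluate the LMI on one vector. The closest earlier works are \cite{Ariba}, \cite{Barreau}. The idea of applying Bessel's inequality to an exponential is found there, and the three terms of our identity \eqref{Eq:Key} correspond to blocks of their separators. Testing a matrix inequality on an eigenvector is the usual argument for the easy directions of Lyapunov's matrix theorem and of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}. Our contribution is the direct and self-contained proof obtained by combining these ideas. The stability test itself is that of \cite{TGC}.

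Section \ref{Sec:Problem} describes the closed loop. Section \ref{Sec:Roots} reduces its stability to the location of its characteristic roots, and Section \ref{Sec:Stability} proves the theorem. An example follows in Section \ref{Sec:Example}, and Section \ref{Sec:Conclusions} concludes.

\subsection*{Notation}
The conjugate transpose of $v$ is $v^*$ and its Euclidean norm is $|v|$. The norm of $L^2(0,D)$ and operator norms are written $\|\cdot\|$. Zero blocks have the size required by the context. A real symmetric matrix has the same sign on complex vectors as on real ones.

\section{PROBLEM FORMULATION}\label{Sec:Problem}

\subsection{System in open loop}

The plant is $\dot X(t)=AX(t)+BU(t-D)$, with $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times 1}$ and a constant delay $D>0$. In terms of $u(\zeta,t)=U(t+\zeta-D)$, $\zeta\in[0,D]$, it reads
\begin{equation}\label{Eq:Plant}
\begin{cases}
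\dot X(t)=AX(t)+Bu(0,t),\\
\partial_t u=\partial_\zeta u,\quad u(D,t)=U(t),\\
u(\cdot,0)=u_0\in L^2(0,D).
\end{cases}
\end{equation}
The transport equation is understood along its characteristics: $u(\zeta,t)$ equals $u_0(\zeta+t)$ if $\zeta+t<D$, and $U(t+\zeta-D)$ otherwise.

\subsection{System in closed loop}

The controller of \cite{TGC} has a state $\hat u_d(t)\in\mathbb{R}^N$ and the form
\begin{equation}\label{Eq:Controller}
\dot{\hat u}_d=\tilde A_d\hat u_d+\tilde B_dX,\qquad U=K_1\hat u_d+K_2X.
\end{equation}
Its matrices come from a gain $K$ with $A+BK$ Hurwitz and from the column $\phi$ of the $N$ hat functions of a uniform mesh of $[0,D]$:
\begin{gather*}
K_1=\int_0^DKe^{A(D-\zeta)}B\phi^\top d\zeta,\qquad K_2=Ke^{AD},\\
\tilde A_d=E_d^{-1}(A_d+B_dK_1),\qquad \tilde B_d=E_d^{-1}B_dK_2,
\end{gather*}
where $E_d=\int_0^D\phi\phi^\top d\zeta$, $A_d=-\int_0^D\phi'\phi^\top d\zeta-\phi(0)\phi(0)^\top$ and $B_d=\phi(D)$. These formulas are needed only in the example. The proofs hold for arbitrary real matrices in \eqref{Eq:Controller}.

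With $K_c=\begin{bmatrix}K_2&K_1\end{bmatrix}$ and
\begin{equation*}
z=\begin{bmatrix}X\\ \hat u_d\end{bmatrix},\quad
F=\begin{bmatrix}A&0\\ \tilde B_d&\tilde A_d\end{bmatrix},\quad
G=\begin{bmatrix}B\\0\end{bmatrix},
\end{equation*}
the closed loop becomes
\begin{equation}\label{Eq:Loop}
\dot z(t)=Fz(t)+Gu(0,t),\qquad U(t)=K_cz(t).
\end{equation}
On $[0,D]$ this is the ordinary differential equation
\begin{equation}\label{Eq:Step}
\dot z=Fz+Gu_0,\qquad z(0)=z_0.
\end{equation}
Solving it and repeating on successive intervals of length $D$ gives a unique solution, with $z$ locally absolutely continuous, for every $(z_0,u_0)$ in $\mathcal H=\mathbb{C}^{n+N}\times L^2(0,D)$.

\subsection{Problem statement}

We want to deduce from the LMI of \cite{TGC} that the loop is \emph{exponentially stable}: there are $c,\delta>0$ such that
\begin{equation}\label{Eq:Exp}
|z(t)|+\|u(\cdot,t)\|\le ce^{-\delta t}\left(|z_0|+\|u_0\|\right)
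\end{equation}
for all $t\geq0$ and all $(z_0,u_0)\in\mathcal H$. This implies asymptotic stability in $\mathcal H$. Since $U=K_cz$, it also implies asymptotic stability in the supremum norm for bounded initial data.

\subsection{Main results}

Call $s\in\mathbb{C}$ a \emph{characteristic root} if
\begin{equation}\label{Eq:Root}
sv=Fv+e^{-sD}GK_cv
\end{equation}
for some nonzero $v\in\mathbb{C}^{n+N}$. We prove the following:
\begin{itemize}
\item If no characteristic root has $\re s\ge0$, then \eqref{Eq:Exp} holds (Lemma \ref{Lem:Roots}). This fact is classical and does not involve the LMI.
\item If the LMI is feasible, then no characteristic root has $\re s\geq 0$, and so \eqref{Eq:Exp} holds (Theorem \ref{Thm:Main}).
\end{itemize}

\section{Reduction to characteristic roots}\label{Sec:Roots}

The next lemma is the textbook stability criterion for retarded equations \cite[Chapter~7]{Hale}. For a single delay it follows quickly from the method of steps. We include the argument so that no theory of delay equations is assumed.

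\begin{lemma}\label{Lem:Roots}
If no characteristic root has $\re s\ge0$, then the closed loop \eqref{Eq:Plant}--\eqref{Eq:Controller} is exponentially stable.
\end{lemma}
\begin{proof}
The state at time $D$ is $T(z_0,u_0)=(z(D),K_cz)$, where $z$ solves \eqref{Eq:Step} on $[0,D]$. The operator $T$ is bounded on $\mathcal H$. Let $|\mu|\ge1$ and $F_\mu=F+\mu^{-1}GK_c$. Solving $(\mu I-T)(z_0,u_0)=(a,g)$ amounts to setting $z_0=z(0)$ and $u_0=\mu^{-1}(K_cz+g)$, where
\begin{equation*}
\dot z=F_\mu z+\mu^{-1}Gg,\qquad \mu z(0)-z(D)=a.
\end{equation*}
By variation of constants, this problem has a unique solution, depending boundedly on $(a,g)$, if the matrix $\mu I-e^{DF_\mu}$ is invertible. If that matrix were singular, then $\mu=e^{sD}$ for an eigenvalue $s$ of $F_\mu$, and $s$ would be a characteristic root with $\re s\geq0$.

Hence the spectrum of $T$ is a compact subset of the open unit disc, and $\|T^j\|$ decays geometrically by the spectral radius formula. By \eqref{Eq:Step}, the norm of the state on $[jD,(j+1)D]$ is at most a fixed multiple of its norm at time $jD$. This gives \eqref{Eq:Exp}.
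\end{proof}

\section{Closed-loop stability from one test vector}\label{Sec:Stability}

We first recall the matrices of the test. For $l\in\mathbb{N}$, let $L=\begin{bmatrix}L_0&\cdots&L_{l-1}\end{bmatrix}^\top$ be the column of Legendre polynomials on $[0,D]$, and let $Q=\diag(1,3,\dots,2l-1)$. Thus $L_k$ has degree $k$, and \cite{Szego}
\begin{equation}\label{Eq:Legendre}
\begin{gathered}
L_k(D)=1,\qquad L_k(0)=(-1)^k,\\
\int_0^DLL^\top d\zeta=DQ^{-1}.
\end{gathered}
\end{equation}
Let $M$ be the $l\times l$ matrix, indexed from $0$, with $M_{ki}=(2i+1)(1-(-1)^{k+i})$ for $i<k$ and $M_{ki}=0$ otherwise. Two standard consequences of \eqref{Eq:Legendre}, both checked in the Appendix, are $L'=\frac1DML$ and Bessel's inequality
\begin{equation}\label{Eq:Bessel}
\tfrac1D\Omega^*Q\Omega\le\|f\|^2\quad\text{for}\quad\Omega=\int_0^DLf\,d\zeta.
\end{equation}
As in \cite{TGC}, set $\bar K=\begin{bmatrix}K_c&0\end{bmatrix}$, $\bar Q=\diag(0,Q)$ and
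\begin{gather*}
\mathcal A=\begin{bmatrix}F&0\\0&-\frac1DM\end{bmatrix},\;
\mathcal B_1=\begin{bmatrix}0\\L(D)\end{bmatrix},\;
\mathcal B_2=\begin{bmatrix}G\\-L(0)\end{bmatrix},\\
\begin{aligned}
\Psi={}&P(\mathcal A+\mathcal B_1\bar K)+(\mathcal A+\mathcal B_1\bar K)^\top P\\
&+\alpha(1+D)\bar K^\top\bar K-\tfrac\alpha D\bar Q,
\end{aligned}\\
\Lambda=\begin{bmatrix}\Psi&P\mathcal B_2\\ \mathcal B_2^\top P&-\alpha\end{bmatrix}.
\end{gather*}
The following is \cite[Theorem~1]{TGC}, with the same hypotheses and with its conclusion in exponential form.

\begin{theorem}\label{Thm:Main}
Suppose that
\begin{equation}\label{Eq:LMI}
P>0,\qquad\alpha>0,\qquad\Lambda<0
\end{equation}
for some $l\in\mathbb{N}$, some real symmetric matrix $P$ of order $n+N+l$ and some scalar $\alpha$. Then the closed loop \eqref{Eq:Plant}--\eqref{Eq:Controller} is exponentially stable, and in particular asymptotically stable.
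\end{theorem}
\begin{proof}
By Lemma \ref{Lem:Roots}, it suffices to rule out \eqref{Eq:Root} with $\re s\ge0$ and $v\ne0$. Given such a pair, let $f(\zeta)=e^{s(\zeta-D)}K_cv$ and
\begin{equation}\label{Eq:Test}
\Omega=\int_0^DLf\,d\zeta,\quad
\eta=\begin{bmatrix}v\\ \Omega\end{bmatrix},\quad
\xi=\begin{bmatrix}\eta\\ f(0)\end{bmatrix}\neq0.
\end{equation}
Since $f'=sf$, integration by parts gives
\begin{equation*}
s\Omega=L(D)f(D)-L(0)f(0)-\tfrac1DM\Omega.
\end{equation*}
Together with \eqref{Eq:Root} and $f(D)=\bar K\eta$, this says that $(\mathcal A+\mathcal B_1\bar K)\eta+\mathcal B_2f(0)=s\eta$. Therefore
\begin{equation}\label{Eq:Key}
\begin{split}
\xi^*\Lambda\xi={}&2(\re s)\,\eta^*P\eta+\alpha\left(|f(D)|^2-|f(0)|^2\right)\\
&+\alpha\left(D|f(D)|^2-\tfrac1D\Omega^*Q\Omega\right).
\end{split}
\end{equation}
As $\re s\ge0$, the first term is nonnegative and $|f|\le|f(D)|$ on $[0,D]$. So the second term is nonnegative and, by \eqref{Eq:Bessel}, so is the third. This contradicts $\Lambda<0$.
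\end{proof}

\begin{remark}
The proof shares with the earlier ones the integration by parts and Bessel's inequality, which account for the matrices $M$ and $Q$ in the statement. The weighted energy $\int_0^D(1+\zeta)u^2d\zeta$ of \cite{TGC} and its derivative along the transport equation are replaced by the bound $|f|\le|f(D)|$. No functional has to be found, bounded or differentiated. The strictness of the LMI excludes imaginary roots at once, so there is no further passage from $\dot V\le0$ to convergence, a step left implicit in \cite{TGC}. Compared with quadratic separation, there is no feedback model, separator or well-posedness theorem. Nothing is divided by $s$, so $s=0$ is not a special case.
\end{remark}

\begin{remark}
Only $P\geq0$ was used. Even $P+\frac\alpha D\bar Q\geq0$, the non-strict form of the positivity condition in \cite[Theorem~2]{Bajodek}, is enough. Indeed, $|f(D)|^2-|f(0)|^2=2(\re s)\|f\|^2$, so by \eqref{Eq:Bessel} the first two terms of \eqref{Eq:Key} add up to at least $2(\re s)\,\eta^*(P+\frac\alpha D\bar Q)\eta$.
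\end{remark}

\section{Example}\label{Sec:Example}

The vector \eqref{Eq:Test} does not depend on $P$ or $\alpha$, so an unstable root gives an explicit certificate that the LMI is infeasible. Take $A=B=1$, $K=-2$ and $N=2$. For $D=1$, the LMI is reported in \cite{TGC} to be feasible with $l=4$. For $D=5$, we find $K_2=-2e^5$, $K_1=-\frac25\begin{bmatrix}4e^5+1&e^5-6\end{bmatrix}$ and
\begin{equation*}
q(s):=(sE_d-A_d)^{-1}B_d=\frac{1}{25s^2+20s+6}\begin{bmatrix}6-10s\\6+20s\end{bmatrix}.
\end{equation*}
The vector $v$ with components $X=e^{-5s}$ and $\hat u_d=(s-1)q(s)$ satisfies \eqref{Eq:Root} when $K_cv=s-1$, that is, when
\begin{equation*}
\chi(s):=(s-1)\left(1-K_1q(s)\right)+2e^{5(1-s)}=0.
\end{equation*}
Since $\chi(1)=2$ and $\chi(2)=1-\frac{2}{73}(e^5+29)+2e^{-5}<0$, there is a characteristic root in $(1,2)$. Two basis functions are thus too few for this delay. For every $l$, the vector \eqref{Eq:Test} satisfies $\xi^*\Lambda\xi\ge0$ for all $P>0$ and $\alpha>0$.

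\section{Conclusions and future work}\label{Sec:Conclusions}

For a single input with a constant delay, the stability test of \cite{TGC} follows from the root criterion and from the identity \eqref{Eq:Key}, which writes the quadratic form of the LMI on an unstable mode as a sum of three nonnegative terms. The argument relies on linearity and time invariance, so it does not replace Lyapunov functionals for nonlinear plants or time-varying delays. A natural next case is that of predictors for other actuator dynamics, where $f$ would be the corresponding spatial mode.

\appendix
\subsection{Two consequences of orthogonality}

For $i<k$, the polynomial $L_k$ is orthogonal to $L_i'$, so
\begin{equation*}
\int_0^DL_k'L_i\,d\zeta=\big[L_kL_i\big]_0^D=1-(-1)^{k+i}.
\end{equation*}
Since $L_k'$ has degree less than $k$ and $\|L_i\|^2=D/(2i+1)$, expanding $L_k'$ in $L_0,\dots,L_{k-1}$ gives $L'=\frac1DML$. For a complex-valued $f\in L^2(0,D)$, \eqref{Eq:Legendre} gives
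\begin{equation*}
0\le\left\|f-\tfrac1DL^\top Q\Omega\right\|^2=\|f\|^2-\tfrac1D\Omega^*Q\Omega,
\end{equation*}
which is \eqref{Eq:Bessel}.

\begin{thebibliography}{99}

\bibitem{Ariba}
Y.~Ariba, F.~Gouaisbaut, A.~Seuret, and D.~Peaucelle.
Stability analysis of time-delay systems via Bessel inequality: A quadratic separation approach.
\emph{International Journal of Robust and Nonlinear Control}, 28, 2018. HAL: hal-01699172.

\bibitem{Bajodek}
M.~Bajodek, A.~Seuret, and F.~Gouaisbaut.
On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation.
\emph{Automatica}, 159:111322, 2024. Theorem numbers refer to arXiv:2207.08423.

\bibitem{Barreau}
M.~Barreau, F.~Gouaisbaut, A.~Seuret, and R.~Sipahi.
Input/output stability of a damped string equation coupled with ordinary differential system.
arXiv:1801.09916, 2018.

\bibitem{Hale}
J.~K. Hale and S.~M. Verduyn Lunel.
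\emph{Introduction to Functional Differential Equations}.
Springer, 1993.

\bibitem{Krstic}
M.~Krstic and A.~Smyshlyaev.
Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays.
\emph{Systems \& Control Letters}, 57(9):750--758, 2008.

\bibitem{Manitius}
A.~Manitius and A.~W. Olbrot.
Finite spectrum assignment problem for systems with delays.
\emph{IEEE Transactions on Automatic Control}, 24(4):541--552, 1979.

\bibitem{Mirkin}
L.~Mirkin.
On the approximation of distributed-delay control laws.
\emph{Systems \& Control Letters}, 51(5):331--342, 2004.

\bibitem{Mondie}
S.~Mondi\'e and W.~Michiels.
Finite spectrum assignment of unstable time-delay systems with a safe implementation.
\emph{IEEE Transactions on Automatic Control}, 48(12):2207--2212, 2003.

\bibitem{Rantzer}
A.~Rantzer.
On the Kalman--Yakubovich--Popov lemma.
\emph{Systems \& Control Letters}, 28(1):7--10, 1996.

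\bibitem{Safi}
M.~Safi, L.~Baudouin, and A.~Seuret.
Tractable sufficient stability conditions for a system coupling linear transport and differential equations.
\emph{Systems \& Control Letters}, 110:1--8, 2017.

\bibitem{Seuret}
A.~Seuret and F.~Gouaisbaut.
Hierarchy of LMI conditions for the stability analysis of time-delay systems.
\emph{Systems \& Control Letters}, 81:1--7, 2015.

\bibitem{Smith}
O.~J.~M. Smith.
Closer control of loops with dead time.
\emph{Chemical Engineering Progress}, 53:217--219, 1957.

\bibitem{Szego}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
American Mathematical Society, 4th edition, 1975.

\bibitem{TGC}
J.-P. Toledo-Zucco, F.~Gouaisbaut, and G.~Chapput.
Reduced-order Smith predictor for state feedback control with guaranteed stability.
arXiv:2512.02579, 2025.

\bibitem{VanAssche}
V.~Van Assche, M.~Dambrine, J.-F. Lafay, and J.-P. Richard.
Some problems arising in the implementation of distributed-delay control laws.
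In \emph{Proceedings of the 38th IEEE Conference on Decision and Control}, pages 4668--4672, 1999.

\bibitem{Zhang}
J.~Zhang, C.~R. Knospe, and P.~Tsiotras.
Stability of time-delay systems: Equivalence between Lyapunov and scaled small-gain conditions.
\emph{IEEE Transactions on Automatic Control}, 46(3):482--486, 2001.

\end{thebibliography}

\end{document}
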